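# Sample Size Thresholds for Graph Recovery by Ridge and Other Rotation Equivariant Precision Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical models are often reconstructed by thresholding a ridge estimate of the precision matrix. Under a scalar target this estimate is rotation equivariant. We ask how many samples the strategy needs when the best of all equivariant estimators is paired with the best threshold. For a fixed network among $p$ otherwise independent variables, the answer depends on the least degree $k$ of a polynomial in the covariance matrix that ranks all edges above all non-edges. For $k\ge2$, barring exact ties, the critical sample size is $(Cp^{k-1}\ln p)^{1/k}$ with an explicit constant $C$, and every $k$ occurs. When $n=o(p)$, no single equivariant ridge estimator separates edges better than the marginal covariances do. A signed combination of $k$ ridge estimators, however, attains the critical sample size. We also find the exact limit of the minimax entrywise error of equivariant estimators over well-conditioned models.

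*Keywords:* eigenvalue shrinkage, graphical modeling, high-dimensional precision matrix estimation, $\ell_2$-penalization, rotation equivariance

## 1. Introduction

Suppose that the rows of the $n\times p$ matrix $Y$ are independent draws from $\mathcal N_p(0,\Sigma)$, and put $S=Y^{\mathrm T}Y/n$ and $\Omega=\Sigma^{-1}$. The edge set $\mathcal E$ of the conditional independence graph consists of the pairs $i\ne j$ with $\Omega_{ij}\neq0$. Van Wieringen and Peeters [1] showed that an $\ell_2$-penalty centered at a target $T$ leads to the estimator

$$
\hat\Omega(\lambda)=\Big\{\big[\lambda I_p+\tfrac14(S-\lambda T)^2\big]^{1/2}+\tfrac12(S-\lambda T)\Big\}^{-1}. \tag{1}
$$

They observed that (1) is rotation equivariant when $T$ is a scalar matrix. They also reported that, followed by edge selection, it competes with the graphical lasso [2], particularly when $p/n$ is large. Similar two-step procedures appear in [3, 4]. Together these observations raise a question. An equivariant first step treats all bases alike, while the graph belongs to one basis. How many samples are needed before such a step leaves the graph visible to thresholding?

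To our knowledge this question has not been studied. The optimality theory of eigenvalue shrinkage concerns rotation invariant losses, both for $p\asymp n$ [5, 6] and for $p/n\to\infty$ [7]. Lower bounds for rotation invariant learners [8, 9] do not apply, because thresholding breaks the invariance. Eldan [10] proved that an entry of $\Omega$ requires $n\gtrsim p$ when $\Sigma$ is unrestricted. The closest work is that of Kong and Valiant [11]. They estimate a residual variance through polynomial approximation of $1/x$, and the scale $n^k/p^{k-1}$ used below appears in their error bounds. The lower bounds in [10, 11] hold for all estimators. They therefore cannot address the very sparse models considered here, for which a sample size of order $\ln p$ suffices.

Section 2 describes the class of estimators. Section 3 shows that each member acts as a polynomial in $\Sigma$ plus noise, and derives the critical sample size with its constant. Section 4 compares ridge estimation with this optimum. Section 5 obtains the exact minimax entrywise error and contrasts it with that of the graphical lasso. Limitations are discussed in Section 6.

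## 2. Ridge Estimators and Rotation Equivariance

A measurable, symmetric-matrix-valued estimator is *equivariant* if $\hat\Omega(YO^{\mathrm T})=O\,\hat\Omega(Y)\,O^{\mathrm T}$ for all orthogonal $O$. The class contains (1) with $T=\psi I_p$, including the Type II estimator of [1], which has $\psi=0$. It contains the archetypal ridge estimators with scalar target and all other forms of eigenvalue shrinkage. Choosing the penalty by cross-validated likelihood preserves equivariance.

Let $n<p$. Write $G=YY^{\mathrm T}=nUDU^{\mathrm T}$, where $D=\mathrm{diag}(d_1\ge\dots\ge d_n)$ and $U$ is chosen as a function of $G$. Put $V=Y^{\mathrm T}U(nD)^{-1/2}$, so that $S=VDV^{\mathrm T}$. Every equivariant estimator has the form

$$
\hat\Omega=\omega_0I_p+VHV^{\mathrm T}, \tag{2}
$$

where the scalar $\omega_0$ and the symmetric $n\times n$ matrix $H$ depend only on $G$. Indeed, $Y=Y_0[V,V_\perp]^{\mathrm T}$ with $Y_0=[U(nD)^{1/2},0]$. Orthogonal maps of the last $p-n$ coordinates fix $Y_0$, so $\hat\Omega(Y_0)$ is block diagonal with a scalar second block.

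Performance is measured by the *separation ratio*

$$
R(\hat\Omega)=\frac{\min_{\{i,j\}\in\mathcal E}|\hat\Omega_{ij}|}{\max_{i\ne j,\ \{i,j\}\notin\mathcal E}|\hat\Omega_{ij}|}.
$$

Here and below $0/0=0$, and $t/0=\infty$ for $t>0$. There is a threshold that returns $\mathcal E$ exactly if and only if $R>1$. Negative results on $R$ thus cover thresholds chosen by an oracle.

Unless stated otherwise, the model is

$$
\Sigma=A\oplus I_{p-m}, \tag{3}
$$

with $A$ a fixed, non-diagonal, positive definite $m\times m$ matrix. An equivariant estimator can make no use of the position of this block. Limits are taken as $n\to\infty$ and $\gamma=p/n\to\infty$, and estimators may depend on $(n,p)$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and set

$$
n_j=n^j/p^{j-1},\qquad j=1,2,\dots
$$

## 3. Graph Recovery by Equivariant Estimators

We first describe the sample eigenvectors (Section 3.1), then the entries of (2) (Section 3.2), and finally the critical sample size (Section 3.3). The proofs are collected in Appendix A.

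### 3.1. Eigenvectors

The matrix $H$ may depend on the spectrum in an arbitrarily irregular way. We therefore need a joint law for all $n$ eigenvectors given $G$. Put

$$
x_l=\frac{d_l-\gamma-1}{\sqrt\gamma},\qquad
K_l=A\Big[I_m-\frac{x_l}{\sqrt\gamma}(A-I_m)+\frac1\gamma(A-I_m)^2\Big]^{-1}.
$$

With probability tending to one, all $K_l$ are positive definite.

**Lemma 1 (Eigenvectors given eigenvalues).** *Let $W$ consist of the first $m$ rows of $V$. The conditional law of $\sqrt p\,W$ given $G$ is within total variation distance $O_P(\sqrt{n/p})$ of the law with independent columns $\mathcal N_m(0,K_l)$, $l=1,\dots,n$.*

**Remark 1.** For $A=I_m$ this is the Gaussian approximation to a corner of a random orthogonal matrix [12]. Gaussian limits for a bounded number of non-outlier eigenvectors of spiked models, with their variances, are given in [13, 14]. Lemma 1 uses normality to treat all $n$ eigenvectors at once, conditionally on the spectrum.

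### 3.2. Signal and Noise

Let $\bar H=H/\|H\|_F$, with $\bar H=I_n/\sqrt n$ if $H=0$, and let $X=pV\bar HV^{\mathrm T}$. Off the diagonal, $\hat\Omega$ is a nonnegative multiple of $X$. Denote the leading $m\times m$ block of $X$ by $X^{[m]}$, and put

$$
Z=\max_{i<j,\ j>m}|X_{ij}|,\qquad \tau^2=2\max\{2,A_{11},\dots,A_{mm}\}.
$$

All pairs entering $Z$ are non-edges. No choice of $H$ can suppress them.

**Lemma 2 (Noise level).** *Every equivariant estimator has $Z\ge(\tau-o_P(1))\sqrt{\ln p}$. If $\|\bar H\|\sqrt{\ln p}\to0$ in probability, then $Z=(\tau+o_P(1))\sqrt{\ln p}$.*

For a polynomial $q$, let $q_k$ be its coefficient of $x^k$.

**Proposition 1 (Polynomial representation).** *Fix $k\geq1$ and suppose that $n_{k+1}\to0$. For every equivariant estimator there is a polynomial $\hat q$ of degree at most $k$, depending on the data only through $G$, such that*

$$
X^{[m]}=\hat q(A)+O_P(1),\qquad |\hat q_k|\le(1+o_P(1))\sqrt{n_k}.
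$$

Thus $n_k$ is the effective sample size available for the $k$th power of $\Sigma$. The hypothesis holds whenever $n_k=O(\ln p)$, since $\gamma$ then grows at least as a power of $p$.

### 3.3. The Critical Sample Size

For a polynomial $q$, define

$$
s(q)=\min_{\{i,j\}\in\mathcal E}|q(A)_{ij}|,\qquad
z(q)=\max_{i<j\le m,\ \{i,j\}\notin\mathcal E}|q(A)_{ij}|,
$$

where an empty maximum is zero.

**Proposition 2 (Optimal separation).** *Let $k\ge2$ and $n_k/\ln p\to c\in(0,\infty)$. Define*

$$
r_k(c)=\sup_{\deg q\le k}\ \frac{s(q)}{\max\{z(q),\ \tau|q_k|/\sqrt c\}} .
$$

*i. If $r>r_k(c)$, then $P(R>r)\to0$ for every equivariant estimator.*

*ii. If $0<r<r_k(c)$, then $P(R>r)\to1$ for some equivariant estimator. It can be taken to be a linear combination of $k$ Type II ridge estimators, with weights depending on the eigenvalues of $S$.*

Say that $q$ *separates* if $s(q)>z(q)$. The *separation degree* of $A$ is the least degree of a separating polynomial. It is at most $m-1$, because $A^{-1}$ is a polynomial in $A$ of at most that degree. If it equals one, thresholding $S$ recovers the graph once $n/\ln p\to\infty$. The other cases are very different.

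**Corollary 1 (Critical sample size).** *Let $A$ have separation degree $k\ge2$, and suppose that*

$$
\mu=\sup\{s(q):\ q\text{ is monic of degree }k\text{ and separates}\}
$$

*is finite. Put*

$$
n^*=\Big(\frac{\tau^2}{\mu^2}\,p^{k-1}\ln p\Big)^{1/k}. \tag{4}
$$

*For every $\varepsilon\in(0,1)$ the following hold.*

*i. If $n\ge(1+\varepsilon)n^*$, then some equivariant estimator has $P(R>1)\to1$.*

*ii. If $n\le(1-\varepsilon)n^*$, then every equivariant estimator has $P(R>1+\delta)\to0$ for all $\delta>0$, and $\limsup P(R>1)\le59/60$.*

**Remark 2.** The constant $59/60$ matters only when $r_k(c)=1$, where noise may break a tie between an edge and a non-edge. When $r_k(c)<1$, as in both examples of Section 4.2 below their thresholds, the probability of recovery tends to zero.

**Remark 3.** Once the signs of the edge entries are fixed, $\mu$ is found by linear programming. If $\mu=\infty$, an unbounded direction gives a polynomial of lower degree with an exact tie, $s(q)=z(q)>0$. The proof of Corollary 1 then shows that recovery is possible for $n_k\ge c\ln p$ with any $c>0$, and that the conclusions of (ii) hold for $n_k\to0$. The exponent $1-1/k$ is therefore correct for every $A$ of separation degree $k\geq2$.

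**Remark 4.** Edges are usually selected from partial correlations. Suppose that $\|\hat\Omega\|=O_P(\omega_0)$ with $\omega_0>0$, as holds for the ridge estimators of Section 2. The squared norm of row $j$ of $V$ is at most $S_{jj}/d_n$, which is $O_P((n+\ln p)/p)$ uniformly in $j$. Hence $\hat\Omega_{jj}=\omega_0(1+o_P(1))$ uniformly, and scaling to partial correlations changes $R$ by a factor $1+o_P(1)$. Adding a multiple of $I_p$ makes the estimator of Proposition 2(ii) positive definite and of this kind, without changing $R$.

## 4. Comparing Ridge and Optimal Equivariant Estimation

### 4.1. Order-Preserving Shrinkage

The ridge estimators of Section 2 never assign a larger precision to a direction with a larger sample variance. In particular, $H$ in (2) is negative semidefinite. This property alone confines an estimator to degree one. Write $\mathrm{id}$ for the polynomial $q(x)=x$.

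**Proposition 3.** *Suppose that $z(\mathrm{id})>0$ and that $H$ is almost surely semidefinite. Then, however slowly $p/n\to\infty$,*

$$
R(\hat\Omega)\le \frac{s(\mathrm{id})}{z(\mathrm{id})}+o_P(1)=R(\Sigma)+o_P(1).
$$

So if some non-edge has a larger absolute marginal covariance than some edge, order-preserving shrinkage fails for all $n=o(p)$. The optimal estimator must then violate the order. Its construction from several points of the ridge path resembles Richardson extrapolation [15].

**Remark 5.** For (1) with $T=\psi I_p$ there is also a deterministic bound, valid for any data and along the whole path. Here $\hat\Omega=f(S)$ with $f$ convex and strictly decreasing. Hence $g(d)=[f(0)-f(d)]/d$ is nonincreasing while $d\,g(d)$ is increasing, which gives $d_n/d_1\le g(d_l)/g(d_n)\le1$. By the Cauchy–Schwarz inequality,

$$
\big|\hat\Omega_{ij}/g(d_n)+S_{ij}\big|\le(1-d_n/d_1)\sqrt{S_{ii}S_{jj}},\qquad i\ne j .
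$$

A related resemblance between marginal correlations and pseudo-inverse partial correlations appears in [16].

### 4.2. Two Topologies

*The star.* Take the star precision matrix from the risk simulations of [1], on $m\ge7$ vertices. It has unit diagonal, entries $1/j$ in positions $(1,j)$ and $(j,1)$, and zeros elsewhere. Put $w=(1-\sum_{j=2}^mj^{-2})^{-1}$, which exceeds 2. For $j,j'\geq 2$,

$$
A_{11}=w,\qquad A_{1j}=-w/j,\qquad A_{jj'}=\delta_{jj'}+w/(jj').
$$

Thus $\tau^2=2w$ and $R(\Sigma)=6/m<1$. For $q(x)=x^2+tx$ and $v=-2w^2-tw$, the edge entries of $q(A)$ are $v/j$ and the non-edge entries are $(w-v)/(jj')$. So $q$ separates exactly when $mw/(m+6)<v<mw/(m-6)$. It follows that $k=2$, $\mu=w/(m-6)$ and

$$
n^*=(m-6)\sqrt{2p\ln p/w}.
$$

On this graph, a single equivariant ridge estimator fails with probability tending to one whenever $n=o(p)$. A combination of two succeeds just above $n^*$, and every equivariant estimator fails just below it.

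*The moving average.* Let $k\geq 2$ and $m=k+1$. Let $A$ be tridiagonal, with unit diagonal and off-diagonal entries $\rho\in(0,\frac12]$. Its inverse has no zero entries, so $z(q)=0$ for all $q$. The entry $q(A)_{1m}$ vanishes if $\deg q<k$, and equals $\rho^k$ if $q$ is monic of degree $k$. All entries of $A^k$ are at least $\rho^k$. The separation degree is therefore $k$, with $\mu=\rho^k$ and

$$
n^*=\rho^{-2}\,(4p^{k-1}\ln p)^{1/k}.
$$

## 5. Comparing Equivariant and Graphical Lasso Estimation

We now drop model (3) and let $\Sigma$ range over $\mathcal C=\{\Sigma: aI_p\preceq\Sigma\preceq bI_p\}$, with $0<a<b$ fixed. The loss is $L=\max_{i,j}|\hat\Omega_{ij}-\Omega_{ij}|$.

**Proposition 4 (Minimax entrywise error).** *Let $k\ge1$, $n_k/\ln p\to\infty$ and $n_{k+1}/\ln p\to0$. Put*

$$
E_k=\frac{b-a}{2ab}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{k}.
$$

*i. There is an equivariant estimator, depending only on $a$, $b$ and $k$, with $\sup_{\mathcal C}P(L>E_k+\varepsilon)\to0$ for all $\varepsilon>0$.*

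*ii. There is a fixed $(k+2)\times(k+2)$ matrix $A'$ such that $\Sigma=A'\oplus aI_{p-k-2}\in\mathcal C$ and, under this $\Sigma$, every equivariant estimator has $P(L<E_k-\varepsilon)\to0$ for all $\varepsilon>0$.*

For $n=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$, the minimax error of equivariant estimators is thus a positive step function of $\alpha$, with jumps at $\frac12,\frac23,\frac34,\dots$ Models of the form (3) are, up to scale, least favorable. In the worst case, equivariant estimators therefore gain nothing from sparsity.

By contrast, in the model of part (ii) the correlation-based graphical lasso has error $O_P(\sqrt{\ln p/n})$ [17, Theorem 2]. For the same reason, its thresholded version recovers both graphs of Section 4.2 as soon as $n/\ln p\to\infty$.

## 6. Discussion

Shrinking first and selecting afterwards has a cost that can be computed exactly. If marginal covariances already rank the edges correctly, logarithmically many samples suffice. Otherwise an equivariant first step needs a power of $p$, with exponent fixed by the separation degree. When $p/n$ is large, a network from a single equivariant ridge estimate is essentially a marginal covariance network. Its stability across subsamples is then no evidence that it reflects conditional dependence.

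The results have several limits. They are asymptotic and assume normality. The constant in (4) is established for model (3), and is attained with a polynomial tuned to $A$; only the estimator of Proposition 4 is free of such tuning. Non-scalar targets, including the target $\mathrm{diag}(1/S_{jj})$ also used in [1], break equivariance and are not covered. The same holds for prior standardization of the variables. It remains open how far these devices lower the critical sample size, and what the sharp constant is when the graph involves all $p$ variables.

## Appendix A. Proofs

We use the following known results.

**Theorem 1.**

*(a) [18, 19] Let $\Gamma$ be an $n\times p$ standard Gaussian matrix, with $n\to\infty$ and $n/p\to0$. With probability tending to one, its singular values lie within $2\sqrt n$ of $\sqrt p$. The empirical spectral distribution of $(\Gamma\Gamma^{\mathrm T}-pI_n)/\sqrt{np}$ converges in probability to the semicircle law on $[-2,2]$.*

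*(b) [20, Chapter 7] If $m+n\le p$, an $m\times n$ corner $W$ of a Haar orthogonal $p\times p$ matrix has density proportional to $\det(I_m-WW^{\mathrm T})^{(p-n-m-1)/2}$ on $\|W\|<1$.*

*(c) [21, Theorem 3.2.12] If $B\sim\mathcal W_n(I_n,\nu)$ with $\nu\ge n$, and $y\ne0$ is independent of $B$, then $y^{\mathrm T}y/y^{\mathrm T}B^{-1}y\sim\chi^2_{\nu-n+1}$, independently of $y$.*

*(d) [22, Chapter 5] Let $\nu_0$ be Gaussian with covariance at most $\sigma^2I$. If a probability measure $\nu$ has density $\varphi$ with respect to $\nu_0$, with $\sqrt\varphi$ continuously differentiable, then $\mathrm{KL}(\nu\,\|\,\nu_0)\le\frac12\sigma^2\,\mathbb E_\nu\|\nabla\ln\varphi\|^2$.*

*(e) (Chebyshev; see [23]) The best uniform approximation to $1/x$ on $[a,b]$ by a polynomial of degree at most $k$ has error $E_k$. The error attains $\pm E_k$ with alternating signs at $k+2$ points.*

Write $p'=p-m$ and $Y=[Y_1,Y_2]$, where $Y_1$ has $m$ columns. Then $G=Y_1Y_1^{\mathrm T}+Y_2Y_2^{\mathrm T}$ and $\|Y_1Y_1^{\mathrm T}\|=O_P(n)$. The $x_l$ are therefore uniformly within $o_P(1)$ of the eigenvalues of $(Y_2Y_2^{\mathrm T}-p'I_n)/\sqrt{np'}$. By Theorem 1(a), the event $\mathcal D=\{\max_l|x_l|\le5\}$ has probability tending to one. On $\mathcal D$ we have $K_l=A+O(\gamma^{-1/2})$ uniformly in $l$.

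Let $\phi_0=1$, $\phi_1=x$ and $\phi_{j+1}=x\phi_j-\phi_{j-1}$. These Chebyshev polynomials are orthonormal for the semicircle law. They satisfy $|\phi_j|\le6^j$ on $[-5,5]$, where also $\sum_j\phi_j(x)t^j=(1-xt+t^2)^{-1}$ for $|t|<1/6$. By Theorem 1(a),

$$
\frac1n\sum_{l=1}^n\phi_i(x_l)\phi_j(x_l)\to\delta_{ij}\quad\text{in probability}. \tag{A.1}
$$

**Proof of Lemma 1.** Under $\Sigma=I_p$, the matrix $V$ is a uniformly distributed $n$-frame independent of $G$. The likelihood ratio of (3) to this model is proportional to $\exp\{\frac n2\mathrm{tr}[(I-A^{-1})WDW^{\mathrm T}]\}$. Put $N=p-n-m-1$. By Theorem 1(b), the conditional law $\nu$ of $W$ has density proportional to

$$
\det(I-WW^{\mathrm T})^{N/2}\exp\big\{\tfrac n2\mathrm{tr}[(I-A^{-1})WDW^{\mathrm T}]\big\},\qquad\|W\|<1 .
$$

On $\mathcal D$, let $\nu_0$ be the law with independent columns $\mathcal N_m(0,K_l/p)$. With $M=pI+n(A-I)$, the definition of $x_l$ gives

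$$
pK_l^{-1}=M-nd_l(I-A^{-1}).
$$

Consequently,

$$
\varphi=\frac{d\nu}{d\nu_0}\propto\det(I-WW^{\mathrm T})^{N/2}\exp\{\tfrac12\mathrm{tr}(MWW^{\mathrm T})\}\,1\{\|W\|<1\}.
$$

For $N>4$ its square root is continuously differentiable, and

$$
\nabla\ln\varphi=[M-N(I-WW^{\mathrm T})^{-1}]\,W .
$$

This gradient does not involve $G$. Its mean square can thus be computed under the unconditional law of the data.

We have $WW^{\mathrm T}=Y_1^{\mathrm T}G^{-1}Y_1$. Woodbury's identity gives $(I-WW^{\mathrm T})^{-1}=I+F$ with $F=Y_1^{\mathrm T}(Y_2Y_2^{\mathrm T})^{-1}Y_1$. Since $\|W\|\le1$,

$$
\|\nabla\ln\varphi\|_F\le\|(m+1)I+nA-NF\|_F .
$$

For fixed $u\ne0$, Theorem 1(c) shows that $u^{\mathrm T}Fu/u^{\mathrm T}Au$ is a ratio $\chi_n^2/\chi^2_{N+2}$ of independent variables. Multiplied by $N$, this ratio has mean $n$ and variance $2n(N+n)/(N-2)$. Polarization yields $\mathbb E\|NF-nA\|_F^2=O(n)$.

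Theorem 1(d) applies with $\sigma^2=2\|A\|/p$ for large $p$, and gives $\mathbb E[1_{\mathcal D}\,\mathrm{KL}(\nu\,\|\,\nu_0)]=O(n/p)$. Pinsker's and Markov's inequalities finish the proof. $\square$

In what follows, probabilities of events determined by $(G,W)$ may be computed under the Gaussian law of Lemma 1, at the cost of an $o(1)$ error.

**Proof of Lemma 2.** Let $Q$ be a uniformly distributed $p'\times n$ matrix with orthonormal columns and with rows $Q_i^{\mathrm T}$. For a nonrandom symmetric $n\times n$ matrix $B$, put $\zeta(B)=p\max_{i\ne j}|Q_i^{\mathrm T}BQ_j|$. We claim that for each $\varepsilon>0$, with probability tending to one uniformly in $B$,

$$
(1-\varepsilon)\max\{2\|B\|_F\sqrt{\ln p},\ \|B\|\ln p\}\ \le\ \zeta(B)\ \le\ (2+\varepsilon)\big(\|B\|_F\sqrt{\ln p}+\|B\|\ln p\big). \tag{A.2}
$$

The constant 2 is familiar from the largest sample correlation [24]. What we need is uniformity in $B$.

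*Step 1: the upper bound.* Pad $B$ with zeros and extend $Q$ to a Haar orthogonal matrix with rows $o_i^{\mathrm T}$. Given $o_i$, the vector $o_j$ is uniform on the unit sphere of $o_i^\perp$. A uniform unit vector $o$ in $\mathbb R^d$ satisfies $\mathbb E\exp(v^{\mathrm T}o)\le\exp(\|v\|^2/2d)$. For $|t|\,\|B\|<1$ we obtain

$$
\mathbb E\,e^{t(p'-1)o_i^{\mathrm T}Bo_j}\le\mathbb E\,e^{t^2p'\|Bo_i\|^2/2}\le\det(I-t^2B^2)^{-1/2}\le\exp\frac{t^2\|B\|_F^2}{2(1-|t|\|B\|)} .
$$

The middle inequality is Jensen's, with $p'$ replaced by an independent $\chi^2_{p'}$ variable. The sub-gamma tail bound [22, Section 2.4] gives

$$
P\big\{(p'-1)|o_i^{\mathrm T}Bo_j|>\sqrt{2u}\,\|B\|_F+u\|B\|\big\}\le2e^{-u}.
$$

Take $u=(2+\varepsilon/2)\ln p$ and sum over pairs.

*Step 2: reduction to Gaussian vectors.* A standard Gaussian $p'\times n$ matrix with rows $\xi_i^{\mathrm T}$ has a polar decomposition $Q\Theta$. Here $\Theta$ is independent of $Q$, and $\|\Theta/\sqrt p-I\|=o_P(1)$ by Theorem 1(a). The matrix $\Delta=\Theta B\Theta/p-B$ satisfies $\|\Delta\|_F\le o_P(1)\|B\|_F$ and $\|\Delta\|\le o_P(1)\|B\|$. Moreover,

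$$
\big|\max_{i\ne j}|\xi_i^{\mathrm T}B\xi_j|-\zeta(B)\big|\le\zeta(\Delta).
$$

By Step 1, applied given $\Theta$, the right side is negligible relative to the lower bound in (A.2). It suffices to prove that bound for $\max_{i\ne j}|\xi_i^{\mathrm T}B\xi_j|$. We may take $B=\mathrm{diag}(\beta_l)$ with $\|B\|_F=1$ and $|\beta_1|=\|B\|$. Put $r=\lfloor p'/2\rfloor$, and consider only pairs with $i\le r<j\le2r$.

With probability tending to one, some $i$ has $|\xi_{i1}|\ge\sqrt{\ln p}$. Conditionally on the first $r$ rows, with probability tending to one some $j$ has

$$
|\xi_j^{\mathrm T}B\xi_i|\ge\|B\xi_i\|\sqrt{\ln p}\ge\|B\|\ln p .
$$

This proves the claim if $\|B\|\ge2/\sqrt{\ln p}$.

*Step 3: the case $\|B\|<2/\sqrt{\ln p}$.* We use a truncated second moment argument, as in the mutual covering lemma [25]. Let $0<\varepsilon<1$, and put

$$
\theta=(2-\varepsilon)\sqrt{\ln p},\qquad \rho_l=\theta\beta_l,\qquad \sigma_l=(1+\rho_l^2)^{1/2}.
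$$

Let $P_0$ be the law of two independent standard Gaussian vectors $(\xi,\xi')$. Under $P_1$, let the pairs $(\xi_l,\xi_l')$ be independent and centered Gaussian, with both variances equal to $\sigma_l$ and covariance $\rho_l$. Their covariance matrices have determinant one. Let $J=dP_1/dP_0$, and let $J_1$ be the likelihood ratio of either marginal. Direct computation under $P_1$ gives

$$
\kappa:=\mathbb E\ln J=\sum_l(\sigma_l-1)\le\frac{\theta^2}2,\qquad
\mathbb E\ln J_1=\frac12\sum_l(\sigma_l-1-\ln\sigma_l)\le\frac\kappa2 .
$$

The variances of $\ln J$ and $\ln J_1$ are $\sum_l[(\sigma_l-1)^2+\rho_l^2]$ and $\frac12\sum_l(\sigma_l-1)^2$, both at most $2\theta^2$. The form $\xi^{\mathrm T}B\xi'$ has mean $\theta$ and variance $1+2\theta^2\sum_l\beta_l^4\le33$.

Put $\delta=(\ln p)^{3/4}$, and let $\mathcal T$ be the set of pairs satisfying

$$
\xi^{\mathrm T}B\xi'\ge(1-\varepsilon/2)\theta,\qquad|\ln J-\kappa|\le\delta,\qquad\max\{\ln J_1(\xi),\ln J_1(\xi')\}\le\kappa/2+\delta .
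$$

Chebyshev's inequality gives $P_1(\mathcal T)\to1$ uniformly in $B$. Hence $\pi:=P_0(\mathcal T)\ge\frac12e^{-\kappa-\delta}$ for large $p$.

If $\xi$ is fixed and its section of $\mathcal T$ is nonempty, that section has standard Gaussian measure at most $e^{-\kappa+\delta}J_1(\xi)\le e^{-\kappa/2+2\delta}$. The same holds with $\xi'$ fixed. The number $N_{\mathcal T}$ of pairs $(\xi_i,\xi_j)\in\mathcal T$ therefore satisfies

$$
\frac{\mathrm{Var}\,N_{\mathcal T}}{(\mathbb EN_{\mathcal T})^2}\le\frac{r^2\pi+2r^3\pi e^{-\kappa/2+2\delta}}{r^4\pi^2}\le\frac{2e^{\kappa+\delta}}{r^2}+\frac{4e^{\kappa/2+3\delta}}{r}.
$$

This tends to zero because $\kappa\le\frac12(2-\varepsilon)^2\ln p$. So $N_{\mathcal T}>0$ with probability tending to one, and (A.2) follows.

*Step 4: application to $X$.* The last $p'$ rows of $V$ can be written as $Q\Lambda$, with $\Lambda=(I_n-W^{\mathrm T}W)^{1/2}$. Orthogonal maps of the last $p'$ variables preserve model (3) and fix $(G,W)$. Hence $Q$ is uniform and independent of $(G,W)$. Lemma 1 gives $\|W\|_F^2=O_P(n/p)$, so $\|\Lambda-I\|=o_P(1)$.

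The maximum of $|X_{ij}|$ over $m<i<j$ is $\zeta(\Lambda\bar H\Lambda)$. With $\eta=\|\bar H\|$, the matrix $\Lambda\bar H\Lambda$ has Frobenius norm $1+o_P(1)$ and spectral norm $\eta(1+o_P(1))$. Thus (A.2) controls this maximum.

For $i\le m$, let $y_i^{\mathrm T}$ be row $i$ of $\sqrt p\,W$. Given $(G,W)$, the vector $(X_{ij})_{j>m}=\sqrt p\,Q\Lambda\bar Hy_i$ is uniform on a sphere. Therefore

$$
\max_{j>m}|X_{ij}|=(1+o_P(1))\,\|\bar Hy_i\|\sqrt{2\ln p}.
$$

Under the Gaussian law, $\|\bar Hy_i\|^2$ has conditional mean $\sum_l(\bar H^2)_{ll}(K_l)_{ii}=A_{ii}+o(1)$ and conditional variance $O(\|\bar H^2\|_F^2)=O(\eta^2)$.

On the event $\eta\le(\ln p)^{-1/4}$, the two kinds of maxima together give $Z\ge(\tau-o_P(1))\sqrt{\ln p}$. On its complement, (A.2) gives the stronger bound $Z\ge(1-o_P(1))(\ln p)^{3/4}$. If $\eta\sqrt{\ln p}\to0$ in probability, the upper bounds match the lower ones. $\square$

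**Proof of Proposition 1.** Work on $\mathcal D$, under the Gaussian law and given $G$. Let $w_l$ be the columns of $\sqrt p\,W$. Then

$$
X^{[m]}=\sum_{l,l'}\bar H_{ll'}w_lw_{l'}^{\mathrm T}=\sum_l\bar H_{ll}K_l+\Xi, \tag{A.3}
$$

where $\Xi$ is centered. Let $K=\bigoplus_lK_l$. For symmetric $C$, the variable $\mathrm{tr}(C\Xi)$ is a centered Gaussian quadratic form with

$$
\mathrm{Var}\,\mathrm{tr}(C\Xi)=2\|K^{1/2}(\bar H\otimes C)K^{1/2}\|_F^2\asymp\|C\|_F^2. \tag{A.4}
$$

The implied constants depend only on $A$. In particular, $\Xi=O_P(1)$.

The generating function of the $\phi_j$ gives, for large $\gamma$,

$$
\sum_l\bar H_{ll}K_l=\sum_{j\ge1}\alpha_j\sqrt{n_j}\,A(A-I)^{j-1},\qquad
\alpha_j=\frac1{\sqrt n}\sum_l\bar H_{ll}\,\phi_{j-1}(x_l). \tag{A.5}
$$

Since $\sum_l\bar H_{ll}^2\le1$, the Cauchy–Schwarz inequality gives $|\alpha_j|\le6^{j-1}$. With (A.1) it also gives $|\alpha_k|\le1+o_P(1)$. As $n_{j+1}=n_j/\gamma$, the terms with $j>k$ sum to $O(\sqrt{n_{k+1}})=o(1)$. The result follows with

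$$
\hat q(x)=\sum_{j=1}^k\alpha_j\sqrt{n_j}\,x(x-1)^{j-1}.\qquad\square
$$

**Proof of Proposition 2.** (i) We have $R(\hat\Omega)\le R(X)$. Let $Z^*$ be the denominator of $R(X)$. By Lemma 2 and Proposition 1, $Z^*\to\infty$ in probability, and

$$
Z^*\ge z(\hat q)-O_P(1),\qquad Z^*\ge(1-o_P(1))\,\tau|\hat q_k|/\sqrt c .
$$

The numerator of $R(X)$ is $s(\hat q)+O_P(1)$. By the definition of $r_k(c)$, it is at most $(r_k(c)+o_P(1))Z^*$.

(ii) Choose $q$ whose ratio in the definition of $r_k(c)$ exceeds $r$. Its constant term is irrelevant, so write $q(x)=\sum_{j=1}^kb_jx(x-1)^{j-1}$, with $b_k=q_k$. Put $\beta=(b_j/\sqrt{n_j})_{j\le k}$.

Let $\Phi$ be the $n\times k$ matrix with entries $\phi_{j-1}(x_l)$. Let $\tilde\Phi$ be any function of $G$ whose entries are uniformly within $o_P(1)$ of those of $\Phi$. By (A.1), both $\Phi^{\mathrm T}\tilde\Phi/n$ and $\tilde\Phi^{\mathrm T}\tilde\Phi/n$ tend to $I_k$ in probability. Take $H=\mathrm{diag}(h)$ with

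$$
h=n^{-1/2}\,\tilde\Phi\,(\Phi^{\mathrm T}\tilde\Phi/n)^{-1}\beta,
$$

and $h=0$ if the inverse does not exist. With probability tending to one, $n^{-1/2}\Phi^{\mathrm T}h=\beta$ exactly, so that (A.5) gives $\hat q=q/\|h\|$. Furthermore, $\|h\|=(1+o_P(1))\|\beta\|$ and $\|\bar H\|=O_P(n^{-1/2})$.

Since $n_j/\ln p\to\infty$ for $j<k$, we have $\|h\|\sqrt{\ln p}\to|q_k|/\sqrt c$ in probability. In particular $\|h\|\to0$. Since $k\ge2$, we also have $n/\ln p\to\infty$, so the second part of Lemma 2 applies. Therefore, in probability,

$$
\|h\|X^{[m]}\to q(A),\qquad\|h\|Z\to\tau|q_k|/\sqrt c .
$$

This proves $P(R>r)\to1$.

It remains to build $\tilde\Phi$ from ridge estimators. For $T=0$ and $\lambda=\gamma^2\ell^2$, estimator (1) has $H=\mathrm{diag}(g_\ell(d_l/\gamma))/(\gamma\ell^2)$, where

$$
g_\ell(y)=(\ell^2+y^2/4)^{1/2}-y/2-\ell .
$$

The functions $\ell\mapsto g_\ell^{(j)}(1)$, $0\le j<k$, are linearly independent on $(0,\infty)$. To see this, continue them analytically towards $\ell=\mathrm i/2$. The one with $j=0$ is nonzero and stays bounded, while for $j\ge1$ the $j$th has exact order $|\ell^2+\frac14|^{1/2-j}$.

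We may thus fix $\ell_1,\dots,\ell_k>0$ for which the matrix $(g^{(j)}_{\ell_i}(1))_{i,j}$ is invertible. For each $j<k$, some fixed combination $f_j$ of the $g_{\ell_i}$ then satisfies $f_j(y)=(y-1)^j+O(|y-1|^k)$. As $\sqrt\gamma(d_l/\gamma-1)=x_l+\gamma^{-1/2}$, we obtain

$$
\gamma^{j/2}f_j(d_l/\gamma)=x_l^j+O(\gamma^{-1/2})\quad\text{uniformly on }\mathcal D .
$$

Fixed linear combinations of these $k$ vectors provide the columns of $\tilde\Phi$. $\square$

**Proof of Corollary 1.** A separating polynomial of degree at most $k$ has degree exactly $k$ and satisfies $s(q)\le\mu|q_k|$. Hence $r_k(c)>1$ if and only if $\mu\sqrt c>\tau$.

Discarding observations preserves equivariance. We may therefore take $n=\lceil(1+\varepsilon)n^*\rceil$ in (i) and $n=\lfloor(1-\varepsilon)n^*\rfloor$ in (ii). Then $c=(1\pm\varepsilon)^k\tau^2/\mu^2$, and Proposition 2 gives everything except the bound $59/60$.

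For that bound, choose $\tau'$ with $\mu\sqrt c<\tau'<\tau$. By Lemma 2 and Proposition 1,

$$
P\{R>1,\ s(\hat q)\le\tau'\sqrt{\ln p}\}\to0,\qquad P\{\mu|\hat q_k|\le\tau'\sqrt{\ln p}\}\to1 .
$$

It suffices to consider those $G$ in $\mathcal D$ for which $s(\hat q)>\tau'\sqrt{\ln p}\ge\mu|\hat q_k|$. For such $G$ the polynomial $\hat q$ does not separate. So there are an edge $\{i,j\}$ and a non-edge $\{i',j'\}$ within the block, determined by $G$, with

$$
|\hat q(A)_{i'j'}|\ge|\hat q(A)_{ij}|>\tau'\sqrt{\ln p}.
$$

Let $\sigma$ and $\sigma'$ be the signs of $\hat q(A)_{ij}$ and $\hat q(A)_{i'j'}$. Work under the Gaussian law. With probability tending to one, $X_{ij}$ and $X_{i'j'}$ have these same signs. In that case (A.3) and (A.5) give

$$
|X_{ij}|-|X_{i'j'}|\le\vartheta+o(1),\qquad\vartheta=\sigma\Xi_{ij}-\sigma'\Xi_{i'j'} .
$$

By (A.4), $\vartheta$ is a centered Gaussian quadratic form whose variance $v^2$ is bounded away from zero. Diagonalizing the form shows that $\mathbb E\vartheta^4\le15v^4$, so Hölder's inequality gives $\mathbb E|\vartheta|\ge v/\sqrt{15}$. For $t>0$ it follows that

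$$
v/\sqrt{60}\le\tfrac12\mathbb E|\vartheta|=\mathbb E\max(-\vartheta,0)\le t+v\,P(\vartheta<-t)^{1/2}.
$$

Letting $t\to0$ slowly, we find that the non-edge exceeds the edge with probability at least $1/60-o(1)$, uniformly in such $G$. This proves the bound.

Finally, suppose that $n_k\to0$, with $\mu$ finite or not. Apply Proposition 1 with $k-1$ in place of $k$. Then $\hat q$ never separates. The proof of Proposition 2(i) gives $R\le1+o_P(1)$, and the argument above applies with any $\tau'\in(0,\tau)$. This is the case used in Remark 3. $\square$

**Proof of Proposition 3.** Equations (A.3) and (A.4) require only $\gamma\to\infty$. The $\bar H_{ll}$ have a common sign and $K_l=A+O(\gamma^{-1/2})$ on $\mathcal D$. With $t=\mathrm{tr}\,\bar H$, we get

$$
X^{[m]}=t\,(A+o_P(1))+O_P(1).
$$

The denominator $Z^*$ of $R(X)$ tends to infinity by Lemma 2, and it is at least $|t|(z(\mathrm{id})-o_P(1))-O_P(1)$. Hence $|t|/Z^*\le1/z(\mathrm{id})+o_P(1)$. The numerator is at most $|t|(s(\mathrm{id})+o_P(1))+O_P(1)$, which gives the claim. $\square$

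**Proof of Proposition 4.** Let $q(x)=\sum_jq_jx^j$ be the best approximation from Theorem 1(e).

(i) We estimate powers of $\Sigma$ without bias, following the idea of [11]. Take $k$ disjoint subsamples of size $\lfloor n/k\rfloor$, with sample covariance matrices $S_1,\dots,S_k$. Let $\hat\Omega$ be the symmetric part of $q_0I_p+\sum_{j=1}^kq_jS_1\cdots S_j$. This estimator is equivariant.

Below, $C$ denotes constants depending only on $b$ and $k$. With probability tending to one, all $\|S_r\|\le C\gamma$. Note that $n/\ln p\to\infty$. For fixed vectors $u$ and $v$, chi-square tail bounds and polarization show that, with probability $1-O(p^{-3})$,

$$
|u^{\mathrm T}(S_r-\Sigma)v|\le C\sqrt{\ln p/n}\,\|u\|\|v\|,\qquad v^{\mathrm T}S_rv\le C\|v\|^2 .
$$

On these events, $\|S_rv\|^2\le\|S_r\|\,v^{\mathrm T}S_rv\le C\gamma\|v\|^2$. Now write

$$
S_1\cdots S_j-\Sigma^j=\sum_{r=1}^j\Sigma^{r-1}(S_r-\Sigma)S_{r+1}\cdots S_j .
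$$

Apply the bounds with $u$ a column of $\Sigma^{r-1}$ and $v$ a column of $S_{r+1}\cdots S_j$, which is independent of $S_r$. There are $O(p^2)$ such events. On their intersection, downward induction on $r$ gives $\|v\|^2\le(C\gamma)^{j-r}$.

Every entry of $\hat\Omega-q(\Sigma)$ is therefore $O(\sqrt{\gamma^{k-1}\ln p/n})=O(\sqrt{\ln p/n_k})=o(1)$, with probability tending to one uniformly over $\mathcal C$. Since $\|q(\Sigma)-\Omega\|\le E_k$, part (i) follows.

(ii) Let $m=k+2$, and let $t_1<\dots<t_m$ be the alternation points. Take $\nu_i$ proportional to $\prod_{j\ne i}(t_i-t_j)^{-1}$, with $\sum_i|\nu_i|=1$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $k$. Hence

$$
\Big|\sum_i\nu_i/t_i\Big|=\Big|\sum_i\nu_i\,(1/t_i-q(t_i))\Big|=E_k .
$$

The vectors $(|\nu_i|^{1/2})_i$ and $(\mathrm{sign}(\nu_i)|\nu_i|^{1/2})_i$ are orthonormal, since $\sum_i\nu_i=0$. Make them the first two rows of an orthogonal matrix $O$, and put $A'=O\,\mathrm{diag}(t_i)\,O^{\mathrm T}$. Then $(A'^j)_{12}=0$ for $j\le k$, whereas $|\Omega_{12}|=E_k$.

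Dividing the data by $\sqrt a$ puts us in model (3) with $A=A'/a$. Apply Proposition 1 with $k+1$ in place of $k$. It gives

$$
X_{12}=\hat q_{k+1}(A^{k+1})_{12}+O_P(1)=o_P(\sqrt{\ln p}).
$$

By Lemma 2, $|X_{12}|=o_P(1)Z$. Since $\Omega$ vanishes at all pairs entering $Z$, this implies $|\hat\Omega_{12}|\le o_P(1)L$. Finally, $L\ge E_k-|\hat\Omega_{12}|$, so $L\ge E_k-o_P(1)$. $\square$
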